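# Limits of Elimination in Monotone Discrete Newton Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the monotone Newton theorem, accurate functional elimination never worsens a Newton-Fourier iterate. We show how much of this property is lost when differences replace the Jacobian. With forward differences and steps comparable to the width of the enclosure, eliminating one unknown can asymptotically double the number of iterations. For irreducible systems with strictly enclosing starting points, the factor two is the worst possible. We then consider arbitrary fixed linear difference formulas with a common sensitivity to rounding. They preserve the termwise comparison under successive eliminations in all diagonally dominant systems only if their truncation constant grows at least linearly with the number of unknowns. This order is attained.

**Keywords**—Nonlinear systems, Discretized Newton method, Functional elimination, Difference formulas, Lower bounds.

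## 1. INTRODUCTION

When the Jacobian of a nonlinear system is an isotone M-matrix, the Newton-Fourier iterations enclose the root in a decreasing sequence of intervals [1]. Milaszewicz and Abdel Masih proved that if an unknown is eliminated with the equation of the same index, every enclosure of the reduced system is at least as good as the original one [2]; see also [3]. Milaszewicz then studied the same question for forward differences [4]. There the comparison is stated for all steps when the first column or the first row of the Jacobian is constant. For general systems it is obtained, under nondegeneracy hypotheses, for any finite number of iterations with sufficiently small steps. Related comparisons are known for Brown's method [5,6], and nonlinear elimination and preconditioning have been analyzed further in [7,8]. We know of no earlier sharp bound on the loss that elimination can cause in a discretized iteration, nor of an obstruction covering general difference formulas.

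Both are given in this note. In Section 3, for any prescribed positive nondecreasing function of the enclosure width, we construct a smooth system in two unknowns on which elimination asymptotically at least doubles the iteration count when that function is used as the step. For steps comparable to the width, irreducible systems and strictly enclosing starting points, we prove the matching upper bound. For such steps and starting points, shifting the base point of the differences reduces the loss to a bounded number of iterations.

In Section 4, we show that for three or more unknowns the termwise comparison fails for forward, shifted, central and all higher order formulas, even on diagonally dominant systems with one nonlinear equation. This follows from a lower bound, of sharp order, on the truncation error of any fixed linear formula that does preserve the comparison. Section 5 gives a quadratic example, which also shows that the case of a constant first row in [4, Theorem 3.4] does not hold as stated.

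## 2. DISCRETE ITERATIONS AND ACCURATE ELIMINATION

Vectors and matrices are ordered entrywise, and $x<y$ means strict inequality in every entry. The norm $\|\cdot\|$ is the largest modulus of an entry. We write $e^j$ for the unit vectors, $e:=(1,\dots,1)^t$, $\langle a,b\rangle:=\{z:a\le z\le b\}$ and $Pz:=(z_2,\dots,z_n)^t$.

A $C^1$ function $F:D=\langle a,b\rangle\to\mathbb R^n$, with $a<b$, is called *admissible* if $F'$ is isotone, every $F'(z)$ is a nonsingular M-matrix, and $Fa\le0\le Fb$. It is *irreducible* if $F'(b)$ is, and *diagonally dominant* if $F'(z)e\ge0$ on $D$. *Starting points* are points $x^0\le y^0$ of $D$ with $Fx^0\le0\le Fy^0$.

Let $\mathcal M:=\{A:F'(a)\le A\le F'(b)\}$. We use the following standard facts [9]. Each $A\in\mathcal M$ is a nonsingular M-matrix, inversion reverses the order between such matrices, and $A^{-1}>0$ in the irreducible case. The Schur complement
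$$S(A):=(a_{ij}-a_{i1}a_{1j}/a_{11})_{i,j\ge2}$$
is a nonsingular M-matrix with inverse $PA^{-1}P^t$. The signs of the entries show that $S$ is isotone on $\mathcal M$, where it is also Lipschitz continuous.

Put $F[x,y]:=\int_0^1F'(x+t(y-x))\,dt\in\mathcal M$. Then $Fy-Fx=F[x,y](y-x)$, so $F$ is injective. We consider the iterations
$$y^{k+1}:=y^k-J_k^{-1}Fy^k,\qquad x^{k+1}:=x^k-J_k^{-1}Fx^k. \tag{2.1}$$
The next lemma is a form of the monotone Newton theorem [1,4].

**LEMMA 2.1.** *If $F$ is admissible and $F'(y^k)\le J_k\le F'(b)$, then $Fx^k\le0\le Fy^k$, $x^k\uparrow y^\ast$ and $y^k\downarrow y^\ast$, where $y^\ast$ is the unique root.*

PROOF. Inductively,
$$y^{k+1}-x^{k+1}=J_k^{-1}\big(J_k-F[x^k,y^k]\big)(y^k-x^k)\ge0, \tag{2.2}$$
so $x^k\le x^{k+1}\le y^{k+1}\le y^k$. Also $Fy^{k+1}=(J_k-F[y^{k+1},y^k])(y^k-y^{k+1})\ge0$. Finally, $Fy^k=J_k(y^k-y^{k+1})\to0$. The lower sequence is treated in the same way. ∎

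Let $n\ge2$. For $v\in PD$ we have $f_1(a_1,v)\le f_1(a)\le0\le f_1(b)\le f_1(b_1,v)$. Hence $f_1(g(v),v)=0$ defines an isotone $C^1$ function $g$ on $PD$. Set
$$Gv:=(g(v),v),\qquad \bar Fv:=PF(Gv),\qquad\text{so that}\quad \bar F'(v)=S(F'(Gv)).$$
If $Fy\ge0$, then $GPy\le y$ and $\bar F(Py)\ge0$. If $Fy\le0$, the reverse inequalities hold. Thus the *reduced system* $\bar F$ is admissible, with starting points $\bar x^0:=Px^0$ and $\bar y^0:=Py^0$.

Bars always refer to the reduced iteration, and $L\ge1$ denotes a Lipschitz constant of $G$. Diagonal dominance gives $\sum_j\partial_jg\le1$, and then
$$G(v+te)\le Gv+te,\qquad t\ge0. \tag{2.3}$$

For exact Jacobians, the comparison theorem of [2] states that
$$x^k\le G\bar x^k\le y^\ast\le G\bar y^k\le y^k,\qquad k=0,1,\dots. \tag{2.4}$$
We need its mechanism in the following form.

**LEMMA 2.2.** *Let the reduced iteration satisfy the hypothesis of Lemma 2.1. Suppose that $A\in\mathcal M$, $F'(G\bar y^m)\le A$ and $\bar J_m\le S(A)$. With $Tz:=z-A^{-1}Fz$,*
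$$TG\bar x^m\le G\bar x^{m+1}\le y^\ast\le G\bar y^{m+1}\le TG\bar y^m.$$

PROOF. Since $F(Gv)=(0,\bar Fv)$, the points $G\bar x^m,G\bar y^m$ are starting points for $F$. By Lemma 2.1, $z:=TG\bar y^m$ lies in $D$ and $Fz\ge0$. Moreover,
$$Pz=\bar y^m-S(A)^{-1}\bar F\bar y^m\ge\bar y^{m+1}.$$
Therefore $G\bar y^{m+1}\le GPz\le z$. The lower inequality is symmetric, and the middle ones follow from Lemma 2.1. ∎

The forward difference matrix is defined by $J(y,h)e^j:=(F(y+he^j)-Fy)/h$. Its integral representation shows that it is nondecreasing in $y$ and in $h>0$, and that
$$F'(y)\le J(y,h)\le F'(y+he). \tag{2.5}$$
The *discrete Newton-Fourier* (D-N-F) iterations of [4] use $J_k:=J(y^k,h_k)$ and $\bar J_k:=\bar J(\bar y^k,\bar h_k)$. Steps are always assumed to keep the evaluation points in $D$ and $PD$, respectively. Define
$$w_k:=\|y^k-x^k\|,\qquad N(\varepsilon):=\min\{k:w_k\le\varepsilon\},$$
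and likewise $\bar w_k$ and $\bar N(\varepsilon)$. An iteration whose width vanishes is continued as a constant sequence.

## 3. THE NUMBER OF ITERATIONS AFTER ELIMINATION

**THEOREM 3.1.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. There are an admissible, irreducible, diagonally dominant $C^\infty$ system in two unknowns, with $f_1$ linear, and starting points $x^0<y^\ast<y^0$, such that the following holds. For the D-N-F iterations with any steps $h_k,\bar h_k\in(0,\frac12]$, all $w_k$ are positive, and:*

(i) *If $\bar h_k\ge\omega(\bar w_k)$ for all $k$, then $\bar w_{2k-4}>w_k$ for $k\ge2$, and*
$$\bar N(\varepsilon)\ge2N(\varepsilon)-5\qquad\text{for all }\varepsilon>0.$$

(ii) *If $\bar h_k\ge\omega(\bar w_k)$ for all large $k$, then $\bar N(\varepsilon)\ge2N(\varepsilon)-O(1)$ as $\varepsilon\to0$.*

PROOF. We place nonlinear terms at distances $t_1>t_2>\cdots$ from the root, alternately below and above it. The original iteration will pass two of these scales per step, and the reduced one at most one.

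*The system.* Let $\gamma(t):=t\exp(-1/t)$ for $t>0$ and $\gamma(t):=0$ otherwise. This function is $C^\infty$, with $0\le\gamma'\le1$ and $\gamma''(t)>0$ for $t>0$. Put $t_{-1}=t_0=s_1:=\frac14$ and, for $m\ge1$,
$$t_m:=\tfrac12\min\{t_{m-1},s_m,\omega(s_m)\},\qquad \tau_m:=t_m\gamma(t_m),\qquad s_{m+1}:=\tfrac12s_m\tau_m^2.$$
On $[-1,1]$ define
$$\varphi(u):=\sum_{m=2,4,\dots}t_m\gamma(u-t_m),\qquad \chi(u):=\sum_{m=1,3,\dots}t_m\gamma(-u-t_m).$$
Since $\sum_{m\ge1}t_m\le\frac14$, these functions are $C^\infty$ and convex, and $\varphi,\varphi',\chi,-\chi'$ take values in $[0,\frac14]$. Also, $\varphi(u)>0$ exactly when $u>0$, and $\chi(u)>0$ exactly when $u<0$. On $D:=[-1,1]^2$ let
$$f_1:=u-v,\qquad f_2:=2v-u+\varphi(u)\varphi(v)+\chi(u)+\chi(v). \tag{3.1}$$
The Jacobian is isotone, $\partial_uf_2\le-\frac{15}{16}$, $\partial_uf_2+\partial_vf_2\ge\frac12$, and $F(-e)\le0\le Fe$. Thus $F$ has the stated properties, with $y^\ast=0$. Take the starting points $x^0:=(-\frac14,-\frac14)$ and $y^0:=(\frac12,\frac14)$.

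*The original iteration.* Since $f_1$ is linear, $y^k=p_ke$ for $k\ge1$ and $x^k=-q_ke$ for $k\ge0$, with $0\le p_k,q_k\le\frac14$. We have
$$-J_kx^{k+1}=Fx^k-J_kx^k\ge Fx^k-F'(0)x^k=(0,2\chi(-q_k))^t.$$
As $J_k^{-1}>0$, all $q_k$ are positive, and hence so are all $w_k$.

For $k\ge1$, $J_ke=(0,1+\lambda_k)^t$, where
$$0\le\lambda_k=2\varphi(p_k)\frac{\varphi(p_k+h_k)-\varphi(p_k)}{h_k}\le\frac{\varphi(p_k)}2 .$$
Consequently,
$$p_{k+1}=\frac{\lambda_kp_k-\varphi(p_k)^2}{1+\lambda_k},\qquad q_{k+1}=\frac{\lambda_kq_k+2\chi(-q_k)}{1+\lambda_k}. \tag{3.2}$$
Suppose that $p_k\le t_{2k-2}$ and $q_k\le t_{2k-3}$, as is true for $k=1$. Only indices $m\ge2k$ contribute to $\varphi(p_k)$, and only indices $m\ge2k-1$ to $\chi(-q_k)$. Since $t_{m+2}\le t_m/4$ and $\gamma(\frac14)\le\frac14$,
$$\varphi(p_k)\le t_{2k}/3,\qquad \chi(-q_k)\le t_{2k-1}/3.$$
Now (3.2) gives $p_{k+1}\le t_{2k}$ and $p_{k+1}+q_{k+1}\le\frac1{12}t_{2k}+\frac23t_{2k-1}\le t_{2k-1}$. By induction,
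$$w_k\le t_{2k-3},\qquad k\ge2. \tag{3.3}$$

*The reduced iteration.* Here $\bar Fv=v+\varphi(v)^2+2\chi(v)$. The numbers $\bar p_k:=\bar y^k$ and $\bar q_k:=-\bar x^k$ satisfy (3.2) with
$$\bar\lambda_k=\frac{\varphi(\bar p_k+\bar h_k)^2-\varphi(\bar p_k)^2}{\bar h_k}.$$
The function $\varphi^2$ is convex, vanishes at $0$, and has derivative at most $\frac18$. Thus $\varphi(\bar h_k)^2\le\bar\lambda_k\le1$, and
$$\bar q_{k+1}\ge\tfrac12\bar q_k\,\varphi(\bar h_k)^2+\chi(-\bar q_k)>0. \tag{3.4}$$
Suppose that $\bar q_k\ge s_m$ and $\bar h_k\ge\omega(\bar w_k)$. Then both $\bar q_k$ and $\bar h_k$ are at least $2t_m$. If $m$ is even, $\varphi(\bar h_k)\ge\tau_m$. If $m$ is odd, $\chi(-\bar q_k)\ge\tau_m$. In either case (3.4) gives $\bar q_{k+1}\ge s_{m+1}$.

In case (i), $\bar q_0=s_1$, so $\bar w_k\ge s_{k+1}>t_{k+1}$ for all $k$. Together with (3.3), this yields $\bar w_{2k-4}>w_k$. If $N:=N(\varepsilon)\ge3$, then $\varepsilon<w_{N-1}<\bar w_{2N-6}$, whence $\bar N(\varepsilon)\ge2N-5$. For $N\le2$ this bound is trivial.

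In case (ii), start the induction at an index $k_0$ from which the step condition holds. Since $\bar q_{k_0}>0$ and $s_m\to0$, there is an integer $d\ge1$ with $\bar w_k>t_{k+d}$ for $k\ge k_0$. Thus $\bar w_{2k-3-d}>w_k$ for large $k$, and we conclude as before. ∎

**REMARK 3.2.** System (3.1) satisfies the hypotheses of [4, Theorem 3.12]. Indeed, $F'(y^0)$ is irreducible and differs from $F'(GPy^0)$, $Px^0\ne Py^\ast$, and $\bar F'$ is strictly increasing. That theorem guarantees improvement for sufficiently small steps. By (i), the required smallness cannot be secured by any positive nondecreasing function of the reduced width chosen independently of the system.

For the upper bound, we assume that there are constants $c,C>0$ with
$$h_k\ge c\,w_k,\qquad \bar h_k\le C\,\bar w_k,\qquad k=0,1,\dots. \tag{3.5}$$

**THEOREM 3.3.** *Let $F$ be admissible and irreducible, let $x^0<y^\ast<y^0$, and let the D-N-F steps satisfy (3.5). For every $\delta>0$ there is a constant $C_\delta$, independent of $\varepsilon$, such that*
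$$\bar N(\varepsilon)\le(2+\delta)N(\varepsilon)+C_\delta\qquad\text{for all }\varepsilon>0.$$

PROOF. Translate so that $y^\ast=0$, and put $p_k:=\|y^k\|$ and $q_k:=\|x^k\|$. We show that, up to a constant factor, each reduced step passes a term of one of these two sequences. The symbol $\lesssim$ denotes inequality up to a factor independent of the iteration indices.

From (2.1),
$$J_ky^{k+1}=(J_k-F[0,y^k])y^k\ge0,\qquad -J_kx^{k+1}=(J_k-F[0,x^k])(-x^k)\ge0. \tag{3.6}$$
Since $0<F'(b)^{-1}\le J_k^{-1}\le F'(a)^{-1}$ and $x^0<0<y^0$, there is $\kappa\in(0,1]$ such that
$$y^k\ge\kappa p_ke,\qquad -x^k\ge\kappa q_ke,\qquad k\ge0. \tag{3.7}$$

*Step 1: the oscillation of $F'$.* Take any indices $j,k$ with $s:=\min\{p_j,q_k\}>0$. Put $\kappa_1:=\min\{\kappa/2,c\}$ and $H:=\kappa_1s$. Then $He\le y^j$, $x^k/2\le-He$ and $H\le h_k$. We claim that
$$\|F'(He)-F'(-He)\|\lesssim\frac{\max\{p_{j+1},q_{k+1}\}}s. \tag{3.8}$$

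Isotonicity gives $F[0,x^k]\le\frac12(F'(x^k/2)+J_k)$, and so
$$J_k-F[0,x^k]\ge\tfrac12\big(J_k-F'(-He)\big)\ge0.$$
By (3.6) and (3.7),
$$\|J_k-F'(-He)\|\lesssim q_{k+1}/q_k. \tag{3.9}$$

Next, for each $i$ we have $Fy^j-F(He^i)\le J_j(y^j-He^i)$. Since $J_jy^j-Fy^j=J_jy^{j+1}$, this gives
$$F'(He)e^i\le J_je^i\le J(0,H)e^i+H^{-1}J_jy^{j+1}\le J_ke^i+H^{-1}J_jy^{j+1}.$$
The last inequality uses $0\le y^k$ and $H\le h_k$. Subtract $F'(-He)e^i$. The left side remains nonnegative, so (3.9) proves (3.8).

*Step 2: one reduced iteration.* By (2.2), (2.5) and the properties of $S$,
$$\bar w_{m+1}\lesssim\bar w_m\,\big\|F'(G(\bar y^m+\bar h_me))-F'(G\bar x^m)\big\|. \tag{3.10}$$
Both arguments of $F'$ have norm at most $L(1+C)\bar w_m$. Let $\theta_0:=\kappa_1/(L(1+C))\le1$. If $\bar w_m\le\theta s$ with $\theta\le\theta_0$, these arguments lie in $\langle-He,He\rangle$. Hence (3.8) gives a constant $K\ge1$ with
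$$\bar w_{m+1}\le K\theta\max\{p_{j+1},q_{k+1}\}.$$
We also have $\bar w_{m+1}\le\bar w_m\le\theta\min\{p_j,q_k\}$. Therefore $\bar w_{m+1}$ is at most $K\theta\min\{p_{j+1},q_k\}$ or at most $K\theta\min\{p_j,q_{k+1}\}$.

Define $\sigma_\nu:=\max_{j+k=\nu}\min\{p_j,q_k\}$. We have proved that, for $0<\theta\le\theta_0$,
$$\bar w_m\le\theta\sigma_\nu\quad\text{implies}\quad\bar w_{m+1}\le K\theta\sigma_{\nu+1}, \tag{3.11}$$
the case $\sigma_\nu=0$ being trivial.

*Step 3: counting.* Fix an integer $M\ge2/\delta$. By (3.10), the continuity of $F'$, and $\sigma_0>0$, there is $m_0$ such that
$$\bar w_{m_0}\le\theta_0K^{-M}\sigma_0,\qquad \bar w_{m+1}\le K^{-M}\bar w_m\quad(m\ge m_0).$$
Apply (3.11) $M$ times, and use one further iteration to recover the factor $K^{-M}$. By induction,
$$\bar w_{m_0+i(M+1)}\le\theta_0K^{-M}\sigma_{iM},\qquad i=0,1,\dots.$$
Let $N:=N(\varepsilon)$. If $j+k\ge2N$, one of $j,k$ is at least $N$, and so $\min\{p_j,q_k\}\le w_N\le\varepsilon$. Taking $i:=\lceil2N/M\rceil$ gives
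$$\bar N(\varepsilon)\le(2+2/M)N+m_0+M+1.\qquad∎$$

**REMARK 3.4.** The step rules in Tables 3–7 of [4] are constant multiples or truncations of $\|y^k-x^k\|$, $\|Fy^k-Fx^k\|$ and $\max\{\|Fy^k\|,\|Fx^k\|\}$. They include the rule $\min\{c,w_k\}$ recommended there. Since $\mathcal M$ is a compact set of nonsingular matrices, each rule lies between two positive multiples of the width, and so satisfies (3.5). Taking $\omega(w):=w^2$ in Theorem 3.1, we obtain a single system for which
$$\lim_{\varepsilon\to0}\bar N(\varepsilon)/N(\varepsilon)=2$$
under all these rules, with every positive constant that keeps the steps at most $\frac12$. The factor two is therefore sharp, and decreasing the constant does not change it. Samanskii's rule $c\|Fy^k\|$ is not covered by this conclusion.

The doubling depends on the base point of the differences.

**THEOREM 3.5.** *Let $F$ be admissible, let $x^0<y^\ast$, and assume (3.5). If*
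$$J_k:=J(y^k+h_ke,h_k),\qquad \bar J_k:=\bar J(\bar y^k+\bar h_ke,\bar h_k),$$
*then there is $m_0$ such that $\bar N(\varepsilon)\le N(\varepsilon)+m_0$ for all $\varepsilon>0$.*

PROOF. Let $y^\ast=0$, and choose $\theta\in(0,\frac12]$ with $2L(1+2C)\theta\le c$. We prove that, with $m:=k+m_0$,
$$\theta x^k\le G\bar x^m\le0\le G\bar y^m\le-\theta x^k. \tag{3.12}$$
This implies $\bar w_m\le2\theta w_k\le w_k$, which is the assertion.

Since $x^0<0$, (3.12) holds for $k=0$ if $m_0$ is large. If it holds for $k$, then
$$\|G(\bar y^m+2\bar h_me)\|\le L(1+2C)\bar w_m\le h_k.$$
Thus $F'(G(\bar y^m+2\bar h_me))\le F'(y^k+h_ke)\le J_k$. By (2.5), Lemma 2.2 applies with $A:=J_k$.

Let $z$ be $G\bar x^m$ or $G\bar y^m$. Then $F[0,x^k]\le F[0,z]\le J_k$. Taking moduli entrywise,
$$|Tz|=\big|J_k^{-1}(J_k-F[0,z])z\big|\le\theta J_k^{-1}(J_k-F[0,x^k])(-x^k)=-\theta x^{k+1}.$$
Lemma 2.2 now gives (3.12) for $k+1$. ∎

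## 4. A LOWER BOUND FOR GENERAL DIFFERENCE FORMULAS

Theorem 3.5 suggests looking for a formula that restores (2.4) itself.

A *difference formula* in the variables $z_j$ is a family $\Delta$ of functionals
$$\Delta_j\psi=\sum_rc_{jr}\,\psi(\xi^{jr}),$$
with finitely many fixed distinct nodes and real weights, such that $\Delta_jz_j=1$, and $\Delta_j\psi=0$ whenever $\psi$ does not depend on $z_j$. It is used in (2.1) by setting
$$(J_k)_{ij}:=h_k^{-1}\Delta_j\big[f_i(y^k+h_k\,\cdot)\big].$$

Its moments are $\mu_{jj}:=\frac12\Delta_j(z_j^2)$ and $\mu_{jl}:=\Delta_j(z_jz_l)$ for $l\ne j$. For smooth $f$,
$$h^{-1}\Delta_j[f(y+h\,\cdot)]=\partial_jf(y)+h\sum_l\mu_{jl}\,\partial_j\partial_lf(y)+O(h^2).$$
In two or more variables, define
$$B(\Delta):=\max_{j,l}|\mu_{jl}|,\qquad \eta(\Delta):=\frac2{\max_j\sum_r|c_{jr}|},\qquad Q(\Delta):=\max_j\mu_{jj}+2\max_{j\ne l}\mu_{jl}.$$
We call $B$ the *truncation constant*; note that $Q\le3B$. We call $\eta$ the *effective step*, because errors of size $\rho$ in the function values change an entry of the difference matrix by at most $2\rho/(\eta h)$. Forward differences have $B=Q=\frac12$ and $\eta=1$.

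Let $\Delta$ be a formula in $z_1,\dots,z_n$ and $\bar\Delta$ any formula in $z_2,\dots,z_n$. The pair is *compatible* if the iterations are defined and satisfy (2.4) for all admissible diagonally dominant systems, all starting points, and all common steps $h_k=\bar h_k$ that keep the nodes in the domains.

For $\alpha=(\alpha_2,\dots,\alpha_n)\ge0$ with $\sum\alpha_j=1$, write $\pi v:=(\alpha\cdot v,v)$.

**LEMMA 4.1.** *Let $\psi$ be real analytic on $\mathbb R^n$, with all second partial derivatives nonnegative. Suppose that*
$$\bar\Delta_j(\psi\circ\pi)\le\Delta_j\psi+\alpha_j\Delta_1\psi \tag{4.1}$$
*fails for some $\alpha$ and some $j\ge2$. Then, for each $h>0$, there is an analytic, admissible, irreducible, diagonally dominant system, with $f_1,\dots,f_{n-1}$ affine and starting points $x^0=-e$, $y^0=0$, for which $h_0=\bar h_0=h$ gives $Py^1<\bar y^1$.*

PROOF. We may assume $\psi(0)=0$. Put $r:=(\Delta_i\psi)_{i\ge1}$ and $\bar r:=(\bar\Delta_i(\psi\circ\pi))_{i\ge2}$. The inequality $\bar r\cdot v>r\cdot\pi v$ holds at $v=e^j$. By continuity, it holds at some $v$ with $0<v<e$. Fix this $v$ and set $d:=\pi v$, so that $0<d<e$.

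Choose $\delta>0$ with $n\delta<\min_i\min\{d_i,1-d_i\}$. Let $A$ have first row $(1,-\alpha)$ and $i$th row $(e^i-\delta e)^t$ for $i\ge2$. Each of $Ad$, $A(e-d)$ and $Ae$ has first entry zero and all other entries positive. Since $A$ is irreducible with nonpositive off-diagonal entries, it is a nonsingular M-matrix, and $\zeta:=A^{-1}e^n>0$.

Take $R\ge1$ so large that $D:=\langle-Re,Re\rangle$ and $PD$ contain the nodes of the first step. Define
$$Fz:=A(z+d)+\tau h\,\psi(z/h)\,e^n. \tag{4.2}$$
For $\tau>0$ the Jacobian is isotone. All the sign conditions on the last equation and the last row of the Jacobian are strict at $\tau=0$. Hence, for small $\tau>0$, $F$ has the stated properties and $-e,0$ are starting points. Also, $G=\pi$.

Both formulas are exact on affine functions, so
$$J_0=A+\tau e^nr^t,\qquad \bar J_0=S(A)+\tau(Pe^n)\bar r^{\,t}.$$
Since $Fy^0=Ad$ and $\bar F\bar y^0=S(A)v$,
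$$y^1=-d+\tau(r\cdot d)\zeta+O(\tau^2),\qquad \bar y^1=-v+\tau(\bar r\cdot v)P\zeta+O(\tau^2). \tag{4.3}$$
Thus $Py^1<\bar y^1$ for small $\tau>0$. ∎

**THEOREM 4.2.** *Let $n\ge3$. Every compatible pair satisfies $Q(\bar\Delta)\ge0$ and*
$$Q(\Delta)\ge Q(\bar\Delta)+\tfrac18\,\eta(\Delta). \tag{4.4}$$
*If (4.4) fails, the conclusion of Lemma 4.1 holds for every $h>0$.*

PROOF. We first show that (4.4) follows if (4.1) holds for all $\alpha$, $j$ and $\psi$ as in Lemma 4.1. Write $Y:=\max_j\mu_{jj}$ and $X:=\max_{j\ne l}\mu_{jl}$, and likewise $\bar Y,\bar X$.

With $\alpha:=e^j$ and $\psi:=z_1z_j$, (4.1) becomes
$$2\bar\mu_{jj}\le\mu_{j1}+\mu_{1j}. \tag{4.5}$$
Hence $\bar Y\le X$.

Now take distinct $j,l\ge2$, and let $\alpha:=te^j+(1-t)e^l$ with $0<t\le1$. For $\lambda>0$, choose
$$\psi=\Phi(z_1,z_l):=\tfrac12(z_1+z_l)^2+\lambda^{-2}\sin\lambda(z_1-z_l).$$
Its second partial derivatives are $0$ or $1\pm\sin\lambda(z_1-z_l)$, and so are nonnegative. Since $\Delta_j\psi=0$ and $\bar\Delta_j[\Phi(z_l,z_l)]=0$, (4.1) gives
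$$\bar\Delta_j\left[\frac{\Phi(z_l+t(z_j-z_l),z_l)-\Phi(z_l,z_l)}t\right]\le\Delta_1\psi\le\mu_{11}+\mu_{1l}+\frac2{\eta\lambda^2},$$
where $\eta:=\eta(\Delta)$. As $t\to0$, the left side tends to
$$\bar\Delta_j\big[(z_j-z_l)(2z_l+\lambda^{-1})\big]=2\bar\mu_{jl}+\lambda^{-1}.$$
Taking $\lambda:=4/\eta$ and maximizing over $j,l$, we get $2\bar X+\eta/8\le Y+X$. Adding $\bar Y\le X$ proves (4.4). By Lemma 4.1, both assertions about (4.4) follow.

It remains to show that compatibility forces $\bar\mu_{jl}\ge0$ for all $j,l\ge2$. Suppose that $\bar\mu_{jl}<0$, and use (4.2) with $\psi:=z_jz_l$, $h:=1$ and any $\alpha$. Now $\bar r_j<0$. Choose $0<v<e$ with $\bar r\cdot v<0$, and scale it down until $\bar r\cdot v+v_jv_l<0$. The root is $y^\ast=-d-\tau v_jv_l\zeta+O(\tau^2)$. By (4.3), $\bar y^1<Py^\ast$ for small $\tau>0$, contrary to (2.4). ∎

**REMARK 4.3.** For $n\ge3$, a family of formulas whose $Q$ does not depend on the dimension is never compatible. This covers forward differences ($Q=\frac12$), the formula of Theorem 3.5 ($Q=\frac72$), and every formula of order at least two ($Q=0$). In Lemma 4.1, $w_0=\bar w_0=1$, so the failure also occurs under any common rule that computes the step from the width.

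Only the formula in the last row matters in Lemma 4.1, so row-dependent formulas are covered too. In particular, consider the family in [1] and [4, (2.8)]. Its $(i,j)$ entry is a forward difference with step $h_{ij}>0$, based at $y+\beta\sum_{l<j}h_{il}e^l$, where $0\le\beta\le1$. For $\beta=0$, it violates (4.5). For $\beta>0$, we have $\bar\mu_{32}>0=\mu_{12}$, which violates (4.1) with $j=3$, $\alpha=e^3$ and $\psi=z_1z_2$. Thus, for $n\ge3$, no fixed choice of original and reduced steps makes this family compatible.

Since elimination is meant to be repeated, call formulas $\Delta^{(2)},\dots,\Delta^{(n)}$, in $2,\dots,n$ variables, a *compatible chain* if each pair $(\Delta^{(i)},\Delta^{(i-1)})$ is compatible.

**THEOREM 4.4.** *Let $n\ge3$ and $\eta_2,\dots,\eta_n>0$.*

(i) *Every compatible chain with effective steps $\eta_2,\dots,\eta_n$ satisfies*
$$B(\Delta^{(n)})\ge\tfrac1{24}(\eta_3+\dots+\eta_n).$$

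(ii) *There is such a chain with $B(\Delta^{(n)})=\eta_2+\dots+\eta_{n-1}+\frac12\eta_n$.*

*In particular, if all effective steps equal one, the infimum of the truncation constant in $n$ variables lies between $(n-2)/24$ and $n-\frac32$.*

PROOF. (i) Sum (4.4) along the chain, and use $Q(\Delta^{(2)})\ge0$ and $Q\le3B$.

(ii) Put $s_2:=0$ and $s_i:=s_{i-1}+\eta_{i-1}$. In $i$ variables, use the matrix $J(y+s_ihe,\eta_ih)$. Its effective step is $\eta_i$. Its moments are $\mu_{jj}=s_i+\eta_i/2$ and $\mu_{jl}=s_i$ for $l\ne j$, which gives the stated value of $B$.

Consider a diagonally dominant admissible system in $i\ge3$ unknowns. Both iterations satisfy the hypothesis of Lemma 2.1, and (2.4) holds for $k=0$. If it holds for $k$, then (2.3) and (2.5) give
$$\bar J_k\le S\big(F'(G(\bar y^k+s_ih_ke))\big)\le S\big(F'(y^k+s_ih_ke)\big)\le S(J_k).$$
So Lemma 2.2 applies with $A:=J_k$. The map $T$ is isotone on $\langle x^k,y^k\rangle$, because there $T'(z)=J_k^{-1}(J_k-F'(z))\ge0$. Hence
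$$x^{k+1}=Tx^k\le TG\bar x^k\le G\bar x^{k+1}\le y^\ast\le G\bar y^{k+1}\le TG\bar y^k\le Ty^k=y^{k+1}.\qquad∎$$

**REMARK 4.5.** Unequal effective steps avoid the linear growth only at an exponential cost in rounding. Suppose that a compatible chain satisfies $B(\Delta^{(i)})\le K\eta_i$ for all $i$, with $K\ge1$. By (i), the sums $\Sigma_i:=\eta_3+\dots+\eta_i$ satisfy $\Sigma_i\le24K\eta_i$. Hence $\Sigma_{i-1}\le(1-\frac1{24K})\Sigma_i$ for $i\ge4$, and
$$\eta_3\le24K\left(1-\frac1{24K}\right)^{n-3}\eta_n.$$

## 5. AN EXAMPLE

On $D:=[-\frac14,\frac34]^2$, consider
$$f_1:=u-v,\qquad f_2:=2v-u+uv,$$
with $x^0:=-\frac14e$, $y^0:=\frac12e$ and common steps $0<h_k\le\frac14$. The system is admissible, irreducible and diagonally dominant. Its root is $0$, and $\bar Fv=v+v^2$.

Each equation is affine in each unknown separately, so $J(y,h)=F'(y)$. On the other hand,
$$\bar J(v,h)=1+2v+h,\qquad S(J(Gv,h))=1+2v. \tag{5.1}$$
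Writing $y^k=p_ke$, we obtain
$$p_{k+1}=\frac{p_k^2}{1+2p_k},\qquad \bar y^{k+1}=\frac{\bar y^k(\bar y^k+h_k)}{1+2\bar y^k+h_k}>\frac{(\bar y^k)^2}{1+2\bar y^k}.$$
Since $p^2/(1+2p)$ is increasing for $p>0$, it follows that $\bar y^k>p_k$ for every $k\ge1$, whatever the steps. With a constant step $h$, the original iterates converge quadratically, while the reduced ones converge linearly with factor $h/(1+h)$. Table 1 gives the exact values for $h=\frac14$.

Table 1.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p_k$ | 1/2 | 1/8 | 1/80 | 1/6560 |
| $\bar y^k$ | 1/2 | 1/6 | 5/114 | 67/6954 |

All partial derivatives of $f_1$ are constant, which is hypothesis (b) of [4, Lemma 3.3 and Theorem 3.4]. Those statements assert $\bar J=S(J)$ and (2.4), respectively. Thus (5.1) and Table 1 contradict them in case (b). Case (a), in which the first column of the Jacobian is constant, is not affected.

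**FINAL REMARKS.** A coordinate step in the reduced system also moves the eliminated unknown. It therefore meets mixed curvature that the original forward differences may miss, and this is the source of the loss in (3.1) and (5.1). The shifts in Theorems 3.5 and 4.4 improve the comparison by exposing the original iteration to that curvature too; they are not claimed to accelerate either iteration. The nonlinear part of (3.1) is flat at the root, and we do not claim that doubling occurs for analytic systems. Section 4 concerns formulas whose nodes and weights are fixed up to the step, so methods that adapt their difference directions to the system lie outside its scope.
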